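# The Conference Paper Assignment Problem: Near-Optimal Guarantees for Arbitrary Order Weighted Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Σ-OWA assignment allocates papers to reviewers, subject to capacities on both sides, so as to maximize the sum of the reviewers' order weighted averages (OWAs). Lian, Mattei, Noble and Walsh showed that one can be found in polynomial time if the OWA vector α is non-increasing. We classify all non-negative vectors, assuming non-negative utilities. Every fixed vector that is not non-increasing makes the problem APX-hard, and an explicit parameter κ(α) governs how well it can be approximated. We give a randomized (2+ε)κ-approximation for arbitrary upper and lower capacities, provided that α has bounded length and there are no conflicts of interest. Without lower capacities we obtain the ratio 2κ for any length and any conflicts. For every fixed vector with κ above an absolute constant, these ratios are optimal up to a factor O(log² κ) unless NP ⊆ BPP.

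## 1 Introduction

Many allocation tasks, from scheduling jobs to staffing committees, give each agent a bundle of indivisible objects. Peer review is a familiar case. Every paper needs several reviews, every reviewer has a limited load, and reviewers care about which papers they receive.

Lian et al. [10] proposed a flexible objective for this Conference Paper Assignment Problem (CPAP). Each reviewer's papers are sorted from best to worst, the utility in position $p$ is multiplied by a weight $\alpha_p$, and the results are summed over all positions and reviewers. Their main theorem states that this Σ-OWA objective can be maximized in polynomial time when $\alpha_1\ge\dots\ge\alpha_k\ge0$.

That hypothesis excludes natural ways to judge a bundle. A reviewer may care about the median paper, about the best and the worst, or mostly about the papers that fit least. We ask what an organizer can compute for such vectors. The answer depends on the partial sums $W(t)=\alpha_1+\dots+\alpha_t$ through
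$$\kappa(\alpha)=\max_{t:\,W(t)>0}\ \frac{t\,W(t)}{W(1)+\dots+W(t)}.$$

**Contributions.** Weights and utilities are non-negative throughout.

- We give a randomized $(2+\varepsilon)\kappa$-approximation for every vector of bounded length, with arbitrary upper and lower capacities and no conflicts of interest. Without lower capacities the ratio is $2\kappa$, the length may be unbounded, and conflicts are allowed (Theorem 1).
- We show that every fixed vector outside the theorem of Lian et al. gives an APX-hard problem (Theorem 2).
- For each fixed vector with large enough $\kappa$, we show that ratio $\Omega(\kappa/\log^2\kappa)$ is unavoidable unless NP ⊆ BPP (Theorem 3).
- When conflicts and lower capacities occur together, we show that a fixed nonzero vector admits a constant ratio exactly when $\alpha_1>0$. The negative half assumes the Small Set Expansion Hypothesis and NP ⊄ BPP (Theorem 4).

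We also note that the non-increasing case can be solved exactly in almost linear time, for a fixed number of ranks and polynomially bounded integer data (Proposition 1).

## 2 Preliminaries

There is a set $N$ of $n$ agents, a set $O$ of $m$ objects, and a set $\mathcal E\subseteq N\times O$ of acceptable pairs. The remaining pairs are conflicts of interest. An instance is *complete* if $\mathcal E=N\times O$. Agent $i$ has a rational utility $u_i(j)\ge0$ for each acceptable object $j$, and uses at most $\Delta$ distinct values, called ranks.

### 2.1 Capacities and Feasible Assignments

An assignment is a set $A\subseteq\mathcal E$. We write $A_i$ for the bundle of agent $i$ and $\deg_A(j)$ for the number of agents who receive $j$. All capacities are non-negative integers, and $k$ is the length of the OWA vector.

**Agent Capacity:** $\ell_i\le|A_i|\le h_i$, where $h_i\le k$.

**Object Capacity:** $L_j\le\deg_A(j)\le H_j$.

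An assignment meeting both conditions is *feasible*. On complete instances this is the feasibility condition of [10]. We consider only instances that have a feasible assignment. We abbreviate sums as in $L(U)=\sum_{j\in U}L_j$, and write $x^+=\max(x,0)$.

Feasible assignments are the integral circulations of the *basic network*. This network has a hub $z$, arcs $z\to i$ with bounds $[\ell_i,h_i]$, arcs $i\to j$ with bounds $[0,1]$ for $(i,j)\in\mathcal E$, and arcs $j\to z$ with bounds $[L_j,H_j]$. Thus a linear objective can be optimized over feasible assignments in polynomial time, and fractional feasibility implies integral feasibility.

### 2.2 Evaluating Bundles and Assignments

Let $\alpha\in\mathbb Q_{\ge0}^k$ be nonzero, and put $W(0)=0$. If $S=\{j_1,\dots,j_s\}$ is listed by non-increasing utility for $i$, its value is $v_i(S)=\sum_{p\le s}\alpha_pu_i(j_p)$. The $p$-th largest utility exceeds $\theta$ exactly when at least $p$ utilities do. Hence
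$$v_i(S)=\int_0^\infty W\big(|\{j\in S:u_i(j)>\theta\}|\big)\,d\theta. \tag{1}$$
In particular, $v_i$ is monotone under inclusion, and objects of utility zero do not affect it.

The value of an assignment is $\mathrm{val}(A)=\sum_iv_i(A_i)$, and OPT is the largest value of a feasible assignment. A *$\rho$-approximation* is a polynomial time algorithm, possibly randomized, that always returns a feasible assignment and has expected value at least $\mathrm{OPT}/\rho$.

## 3 Background and Related Work

Fair objectives for paper assignment have been studied by Garg et al. [9] and Stelmakh et al. [16], among others. OWAs are due to Yager [17]. Skowron et al. [15] study their approximability in committee selection, where all agents share a single bundle. Decompositions like (1) are standard in that area; see Peters [11]. With 0/1 utilities our problem is related to optimization over degree sequences [7].

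The closest work on other OWA vectors in assignment is by Aziz, Narang and Suzuki [3]. Their agents value a bundle by a quantile. When every agent receives $k$ objects and every object is assigned once, this corresponds to a vector with a single nonzero entry. They give a $(k+1)$-approximation and a lower bound of order $k$. Our results cover every vector, with upper and lower bounds specific to that vector.

Feige et al. [8] obtain the ratio $r+1$ for welfare maximization when valuations are maxima of positive hypergraph functions of rank $r$. They sample bundles from the configuration LP and serve the agents in random order. We use their rounding scheme. Their analysis bounds the probability that an agent keeps all of a given set. We bound the probability of keeping any given number of its elements, which is where $\kappa$ comes from.

In [3, 8] no object is shared, so leftover objects can be handed out freely. In CPAP a partial assignment may have no feasible extension, because a reviewer cannot review a paper twice. Most of the proof of Theorem 1 deals with this obstacle. It uses Hoffman's circulation theorem, a Chernoff bound, and partial enumeration in the style of Sahni [13].

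## 4 Σ-OWA Assignments with Arbitrary Weights

We study the problem of [10] without its monotonicity requirement.

> **Σ-OWA Assignment**
>
> *Input:* Agents, objects, acceptable pairs, utilities, capacities, and a nonzero vector $\alpha\in\mathbb Q_{\ge0}^k$.
>
> *Question:* Which feasible assignment maximizes $\mathrm{val}(A)$?

The parameter $\kappa$ compares $W(t)$ with the average of $W(1),\dots,W(t)$, so $1\le\kappa\le k$. It is large when the loss of a few objects destroys most of a bundle's value. We will use the identity
$$W(1)+\dots+W(t)=\sum_{s=1}^t(t-s+1)\,\alpha_s. \tag{2}$$

**Example 1.** The parameter can be small even when the weights increase throughout.

| OWA vector | $\kappa$ |
|---|---|
| any non-increasing vector | less than $2$ |
| $(1,2,\dots,k)$ | $3k/(k+2)$ |
| $(1/k,\dots,1/2,1)$ | $1+1/2+\dots+1/k$ |
| $(\lambda,0,\dots,0,1-\lambda)$ | $k/(1+(k-1)\lambda)$ |
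| a single 1, in position $p$ | $p$ |

Call an instance *balanced* if it is complete, $m=nk$, every agent must receive exactly $k$ objects, and every object must be assigned exactly once.

**Observation 1.** *A complete instance with agent capacities $[0,k]$ and object capacities $[0,1]$ reduces to a balanced instance with the same optimum. Solutions transfer back with the same value.*

To see this, add agents who value nothing and objects that nobody values until $m=nk$. Any partial assignment can then be completed, and (1) gives the claim.

## 5 An Algorithm for Arbitrary OWA Vectors

Put $\rho(\alpha)=\min\{2\kappa(\alpha),\,k+1\}$. Capacities may differ from agent to agent and from object to object.

**Theorem 1.**

*(a) For every fixed $k$ and $\varepsilon>0$, Σ-OWA Assignment on complete instances with arbitrary upper and lower capacities has a randomized $(1+\varepsilon)\rho(\alpha)$-approximation.*

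*(b) On instances whose lower capacities are all zero, with arbitrary conflicts, it has a randomized $\rho(\alpha)$-approximation. The same holds on balanced instances. In this part $k$ need not be fixed.*

We prove (b) first and then build on it to prove (a).

### 5.1 Rounding in Random Order

The configuration LP has a variable $y_{i,S}\ge0$ for each agent $i$ and each acceptable bundle $S$ with $\ell_i\le|S|\le h_i$. It maximizes $\mathrm{val}(y)=\sum_{i,S}y_{i,S}v_i(S)$ subject to
$$\sum_Sy_{i,S}=1\quad(i\in N),\qquad L_j\le x_j:=\sum_i\sum_{S\ni j}y_{i,S}\le H_j\quad(j\in O).$$
Its optimum is at least OPT.

The LP can be solved in polynomial time for any $k$. Sort the acceptable objects of $i$ as $j_1,j_2,\dots$ by non-increasing utility. Form an acyclic graph in which node $(r,p)$ records that $p$ of the first $r$ objects have been taken. The arc to $(r+1,p)$ skips $j_{r+1}$. The arc to $(r+1,p+1)$ takes it and earns $\alpha_{p+1}u_i(j_{r+1})$. Bundles correspond to paths from $(0,0)$ to a last-layer node with $\ell_i\le p\le h_i$. We can therefore replace the variables of each agent by a unit flow, solve this compact LP, and decompose the flows into polynomially many paths.

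Given any feasible solution $y$, we round it as follows.

1. Each agent $i$ independently draws a bundle $S_i$, choosing $S$ with probability $y_{i,S}$.
2. Object $j$ has a *required pool* of size $L_j$ and an *optional pool* of size $H_j-L_j$. Independently for each $j\in S_i$, agent $i$ applies to the required pool with probability $L_j/x_j$, and otherwise to the optional pool.
3. The agents are ordered uniformly at random. An application succeeds if the number of earlier applications to its pool is less than the size of the pool. Let $R_i\subseteq S_i$ be the set of objects for which $i$ succeeds.

The assignment $R$ respects all upper capacities. The two pools of $j$ receive $L_j$ and $x_j-L_j$ applications in expectation, and neither number exceeds the size of the pool. In particular, a pool of size zero receives none.

**Lemma 1.** *Give the agents other than $i$ non-negative weights of total $w$, and let $a>0$. In a uniformly random order, the total weight preceding $i$ is less than $a$ with probability at least $a/(a+w)$.*

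*Proof.* Reveal the order one agent at a time. Stop as soon as $i$ appears or the revealed weight reaches $a$. The probability $\pi$ of stopping at $i$ is the probability in question.

Consider a step taken with $r$ agents unrevealed. Conditional on the past, it reveals $i$ with probability $1/r$, and it reveals expected weight at most $w/r$. Summing over steps, the expected total revealed weight is at most $w\pi$. This total is at least $a$ with probability $1-\pi$. Hence $a(1-\pi)\le w\pi$. ∎

**Lemma 2.** *For every agent $i$, $\mathbb E\,v_i(R_i)\ge\mathbb E\,v_i(S_i)/\rho(\alpha)$.*

*Proof.* Condition on $S_i$ and on the pools chosen by $i$. Fix a nonempty $T\subseteq S_i$, and put $t=|T|$ and $X=|R_i\cap T|$.

Consider the $t$ pools to which $i$ applies for the objects of $T$. Give every other agent weight $1/c$ for each application that it makes to one of these pools, where $c$ is the size of that pool. The total weight $w$ is independent of the order, and $\mathbb E\,w\le t$.

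Each object of $T$ that $i$ loses accounts for weight at least 1 preceding $i$. So for $1\le s\le t$, we have $X\ge s$ whenever the preceding weight is less than $a=t-s+1$. By Lemma 1 and Jensen's inequality,
$$\Pr[X\ge s]\ \ge\ \mathbb E\,\frac a{a+w}\ \ge\ \frac a{a+t}\ \ge\ \max\Big\{\frac{t-s+1}{2t},\ \frac1{k+1}\Big\}.$$
Now $\mathbb E\,W(X)=\sum_{s\le t}\alpha_s\Pr[X\ge s]$. By (2), this is at least $W(t)/(2\kappa)$. It is also at least $W(t)/(k+1)$. Take $T=\{j\in S_i:u_i(j)>\theta\}$ and integrate using (1). ∎

*Proof of Theorem 1(b).* Round an optimal $y$. By Lemma 2, $\mathbb E\,\mathrm{val}(R)\ge\mathrm{OPT}/\rho(\alpha)$. If all lower capacities are zero, $R$ is feasible. In a balanced instance, place the unassigned objects in the free positions, which cannot reduce the value. ∎

### 5.2 Meeting the Lower Capacities

Throughout this subsection the instance is complete. We first determine which partial assignments can be extended. For an assignment $F$ and a set $U\subseteq O$, define
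$$f_F(U)=\sum_i\min\{|U|,\ h_i-|F_i\setminus U|\}-L(U),$$
$$g_F(U)=H(O\setminus U)-\sum_i\max\{|F_i\setminus U|,\ \ell_i-|U|\}.$$

**Lemma 3.** *$F$ is contained in a feasible assignment if and only if $f_F(U)\ge0$ and $g_F(U)\ge0$ for all $U\subseteq O$.*

*Proof.* In the basic network, raise the lower bound to 1 on the arcs of $F$. By Hoffman's theorem [14, Chapter 11], an integral circulation exists if and only if, for every node set, the sum of lower bounds on entering arcs is at most the sum of upper bounds on leaving arcs.

A node set containing $z$ has complement $P\cup U$ for some $P\subseteq N$ and $U\subseteq O$. Its condition is
$$L(U)+\sum_{i\in P}|F_i\setminus U|\le h(P)+|N\setminus P|\,|U|.$$
A node set avoiding $z$ has the form $P\cup(O\setminus U)$. Its condition is
$$\ell(P)+\sum_{i\notin P}|F_i\setminus U|\le|P|\,|U|+H(O\setminus U).$$
Choosing the most restrictive $P$ for each $U$ gives the two stated inequalities. ∎

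Fix $0<\varepsilon\le1/6$. We add two steps to the rounding.

4. *Keep* each agent independently with probability $(1-\varepsilon)^2$. Put $F_i=R_i$ for kept agents and $F_i=\emptyset$ for the others.
5. Return a feasible assignment $A$ that maximizes $|A\cap F|$.

The next lemma shows that Step 5 disturbs a bounded number of agents in expectation, whatever the size of the instance and of the object capacities.

**Lemma 4.** *There are a constant $C=C(k,\varepsilon)$ and a random set $D\subseteq N$ with $\mathbb E|D|\le C$ such that, after the bundles of $D$ are emptied, $F$ is contained in a feasible assignment.*

*Proof.* We define a family of tests, show that they imply the conditions of Lemma 3, and then bound the number of agents involved in failed tests.

**The tests.** A test has a bound $B\ge0$ and gives each agent a load in $\{0,\dots,k\}$. Agents who are not kept have load zero. The test *fails* if the total load exceeds $B$. Let $N_q=\{i:h_i\ge q\}$ and $N'_q=\{i:\ell_i\ge q\}$. There are four kinds of test, with the following loads for a kept agent $i$.

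- **(T1)** There is one test with $B=h(N)-L(O)$. The load is the number of applications by $i$ to optional pools.
- **(T2)** For each $1\le q<k$ and each $M\in\{N_q,N'_q\}$, there is a test with $B=(1-\varepsilon)|M|$. The load is 1 if $i\in M$ and 0 otherwise.
- **(T3)** For each $U$ with $q=|U|<k$ and $L_j>\varepsilon|N_q|$ for all $j\in U$, there is a test with $B=f_\emptyset(U)$. The load is $\min\{q,h_i\}-\min\{q,h_i-|S_i\setminus U|\}$.
- **(T4)** For each $U$ with $q=|U|<k$ and $H_j>\varepsilon|N'_q|$ for all $j\in U$, there is a test with $B=g_\emptyset(U)$. The load is $|S_i\setminus U|-(\ell_i-q)^+$.

The empty set has both a (T3) and a (T4) test. The bounds in (T3) and (T4) are non-negative integers by Lemma 3. All loads lie in the stated range because $\ell_i\le|S_i|\le h_i\le k$. A load depends only on the agent's own random choices, so the loads within a test are independent.

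Every test has expected total load at most $(1-\varepsilon)B$. This is immediate for (T2). For the other kinds, it suffices to check that the expectation would be at most $B$ if all agents were kept.

- For (T1), it would be $x(O)-L(O)\le h(N)-L(O)$.
- For (T3), note that $\min\{q,h_i-|S_i\setminus U|\}\ge|S_i\cap U|$. The expectation would be at most $\sum_i\min\{q,h_i\}-x(U)\le f_\emptyset(U)$.
- For (T4), it would be $x(O\setminus U)-\sum_i(\ell_i-q)^+\le g_\emptyset(U)$.

Let $D$ be the set of agents with positive load in some failed test. Call an agent *live* if it is kept and lies outside $D$. Let $F'$ be $F$ restricted to live agents. In every test the live agents have total load at most $B$. In particular, by (T2), for $1\le q<k$ at least $\varepsilon|N_q|$ agents of $N_q$ and at least $\varepsilon|N'_q|$ agents of $N'_q$ are not live.

**The tests suffice.** We prove $f_{F'}(U)\ge0$ by induction on $q=|U|$.

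If $q\ge k$, every minimum is attained by its second argument, so
$$f_{F'}(U)=h(N)-L(O)-\sum_{j\notin U}\big(\deg_{F'}(j)-L_j\big).$$
Each summand is at most the number of applications by live agents to the optional pool of $j$. Thus (T1) gives $f_{F'}(U)\ge0$.

If $U$ has a (T3) test, then $F'_i\subseteq S_i$ shows that $f_{F'}(U)$ is at least $f_\emptyset(U)$ minus the live load. This is non-negative.

Otherwise $1\le q<k$ and some $j\in U$ has $L_j\le\varepsilon|N_q|$. When we pass from $U\setminus\{j\}$ to $U$, none of the minima in $f_{F'}$ decreases. For each agent of $N_q$ who is not live, the minimum rises from $q-1$ to $q$. Therefore
$$f_{F'}(U)\ge f_{F'}(U\setminus\{j\})+\varepsilon|N_q|-L_j\ge0.$$

The induction for $g_{F'}$ has the same three cases. If $q\ge k$, then $g_{F'}(U)=\sum_{j\notin U}(H_j-\deg_{F'}(j))\ge0$.

If $U$ has a (T4) test, the maximum in $g_{F'}(U)$ is at most $|S_i\setminus U|$ for a live agent and equals $(\ell_i-q)^+$ for any other agent. So $g_{F'}(U)$ is at least $g_\emptyset(U)$ minus the live load, which is non-negative.

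Otherwise $1\le q<k$ and some $j\in U$ has $H_j\le\varepsilon|N'_q|$. When we pass from $U\setminus\{j\}$ to $U$, none of the maxima increases. For each agent of $N'_q$ who is not live, the maximum falls by one. Therefore
$$g_{F'}(U)\ge g_{F'}(U\setminus\{j\})-H_j+\varepsilon|N'_q|\ge0.$$
By Lemma 3, $F'$ is contained in a feasible assignment.

**Few tests have a small bound.** Fix an order of the objects by non-increasing $L_j$. Suppose that a nonempty set $U$ of size $q$ has a (T3) test with bound $B$. Let $j$ be its last member in this order, in position $r$. Then $L(O\setminus U)\ge(r-k)L_j$ and $|N_q|<L_j/\varepsilon$. Since $h(N)\ge L(O)$,
$$B\ \ge\ h(N)-k|N_q|-L(U)\ \ge\ L(O\setminus U)-k|N_q|\ \ge\ (r-k-k/\varepsilon)\,L_j.$$
Here $L_j$ is a positive integer and $B\ge0$, so $r\le B+2k/\varepsilon$.

For (T4), order the objects by non-increasing $H_j$. In the same way,
$$B\ \ge\ H(O\setminus U)-k|N'_q|\ \ge\ (r-k-k/\varepsilon)\,H_j,$$
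and again $r\le B+2k/\varepsilon$.

In either case $U$ consists of fewer than $k$ of the first $B+2k/\varepsilon$ objects in a fixed order. Hence, for each integer $B\ge0$, at most $2(B+3k/\varepsilon)^k$ tests of these two kinds have bound $B$.

**Tests with a large bound rarely fail.** Let $Z$ be the total load of a test with bound $B$. By convexity, $e^{\varepsilon\zeta/k}\le1+(e^\varepsilon-1)\zeta/k$ for $\zeta\in[0,k]$. Also $(e^\varepsilon-1)(1-\varepsilon)\le\varepsilon-\varepsilon^2/2$. Independence of the loads now gives
$$\mathbb E\,e^{\varepsilon(Z-B)/k}\le e^{-\varepsilon^2B/(2k)}.$$
When $Z>B$ we have $Z=B+(Z-B)\le(B+k/\varepsilon)\,e^{\varepsilon(Z-B)/k}$. Therefore
$$\mathbb E\big[Z\cdot\mathbf 1_{Z>B}\big]\le\varphi(B):=(B+k/\varepsilon)\,e^{-\varepsilon^2B/(2k)}.$$
A failed test puts at most $Z$ agents into $D$, and there are at most $2k$ tests of kinds (T1) and (T2). It follows that
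$$\mathbb E|D|\le2k\sup_{B\ge0}\varphi(B)+\sum_{B=0}^\infty2(B+3k/\varepsilon)^k\varphi(B).$$
The right side is finite and depends only on $k$ and $\varepsilon$. ∎

*Proof of Theorem 1(a).* Write $\rho=\rho(\alpha)$. Suppose first that every bundle in the support of $y$ has value at most $\beta$ to its agent. By Lemma 4, Step 5 returns an assignment with $|F\setminus A|\le k|D|$. So $F_i\subseteq A_i$ for all but at most $k|D|$ agents. By monotonicity and Lemma 2,
$$\mathbb E\,\mathrm{val}(A)\ge(1-\varepsilon)^2\,\mathrm{val}(y)/\rho-kC\beta. \tag{3}$$

We remove the additive loss by enumeration. Let $K=\lceil2k^2C/\varepsilon\rceil$. If $n\le K$, try all assignments. Otherwise try every choice of $K$ agents and of bundles for them that respects their own capacities and the upper capacities of the objects. There are at most $n^K(m+1)^{kK}$ choices.

For each choice, let $\beta$ be the least value of a chosen bundle. Delete the chosen agents, and subtract the number of times each object was used from both of its capacities, truncating at zero. Solve the LP of the remaining instance using only bundles of value at most $\beta$. Since $k$ is fixed, these bundles can be listed explicitly. If this LP is infeasible, discard the choice. Otherwise the remaining instance is complete and has a feasible assignment, so we run Steps 1–5 on it and add back the chosen bundles. We return the best assignment found.

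One choice consists of the $K$ most valuable bundles of an optimal assignment. Let $V$ be their total value. For this choice $\beta\le\mathrm{OPT}/K$, and the LP has value at least $\mathrm{OPT}-V$. By (3) and $1\le\rho\le2k$, the expected value obtained is at least
$$V+\frac{(1-\varepsilon)^2}{\rho}(\mathrm{OPT}-V)-\frac{\varepsilon}{2k}\,\mathrm{OPT}\ \ge\ \frac{1-3\varepsilon}{\rho}\,\mathrm{OPT}.$$
Rescaling $\varepsilon$ completes the proof. ∎

### 5.3 Refinements and Generalizations

For non-increasing vectors, (1) also gives a smaller exact formulation than the network of [10], which has order $nmk$ arcs. Minimum cost flow with $M$ arcs and polynomially bounded integer data can be solved in time $M^{1+o(1)}$ [6], even deterministically [5]. Combining the two facts gives the following.

**Proposition 1.** *Let $\alpha$ be non-increasing, and let all numbers in the input be polynomially bounded integers. For arbitrary capacities and conflicts, an optimal assignment can be found in time $(\Delta|\mathcal E|+n+m)^{1+o(1)}$.*

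*Proof.* Suppose that agent $i$ accepts $d$ objects and uses the values $w_1>\dots>w_r$. Put $w_{r+1}=0$. In the basic network, replace $i$ by nodes $i_{r+1},\dots,i_1$. The arc from $z$ enters $i_{r+1}$, and the arc to an object of utility $w_q$ leaves $i_q$. Join $i_{q+1}$ to $i_q$ by $\min(k,d)$ parallel unit arcs, the $p$-th of which has profit $(w_q-w_{q+1})\alpha_p$.

The flow from $i_{q+1}$ to $i_q$ is the number $t$ of objects assigned to $i$ with utility at least $w_q$. Because $\alpha$ is non-increasing, the best routing of this flow earns $(w_q-w_{q+1})W(t)$. By (1), an integral circulation of maximum profit gives an optimal assignment. The network has at most $(\Delta+1)|\mathcal E|+n+m$ arcs. ∎

This construction and Lemma 2 treat each agent separately, and Lemma 4 does not involve the weights. So, as in [10], the vector may depend on the agent.

**Corollary 1.** *If each agent $i$ has its own vector $\alpha^i$ of length $k$, Theorem 1 holds with $\max_i\rho(\alpha^i)$ in place of $\rho(\alpha)$. Proposition 1 holds if every $\alpha^i$ is non-increasing.*

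## 6 Hardness of Σ-OWA Assignments

In this section $\alpha$ is fixed and common to all agents. We write $\mathrm{ind}(G)$ for the size of a largest independent set of a graph $G$.

### 6.1 Exact Solutions

**Theorem 2.** *Suppose that $\alpha$ is not non-increasing. There is a $\delta>0$ such that finding a feasible assignment of value at least $(1-\delta)\mathrm{OPT}$ is NP-hard, even on balanced instances with utilities in $\{0,1,2\}$. Hence, if P ≠ NP, Σ-OWA Assignment for a fixed vector is polynomial time solvable exactly when that vector is non-increasing.*

*Proof.* Choose $p$ with $\alpha_p<\alpha_{p+1}$, and let $r\ge p+1$ be the last index with $\alpha_r>0$. Put
$$\mu=\frac{\alpha_p+\alpha_{p+1}}2,\qquad\gamma=\min\Big\{\frac{\alpha_{p+1}-\alpha_p}2,\ \alpha_r\Big\}>0.$$
We reduce from independent set in cubic graphs, which is NP-hard to approximate within some constant factor greater than one [1].

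Given a cubic graph $G$ with $\nu$ vertices and a target $q\le\nu$, we build a complete instance with agent capacities $[0,k]$ and object capacities $[0,1]$. This suffices by Observation 1. Utilities not listed below are zero.

- Each vertex has six agents and six *ring objects*, both numbered modulo 6. Its agent $s$ has utility 2 for its ring objects $s$ and $s+1$.
- Each edge has two *edge objects*. The three odd agents of a vertex are paired with its three edges, and each has utility 1 for the two objects of its edge.
- There are $6(\nu-q)$ *spare objects*, for which every even agent has utility 1.
- Each agent has $p-1$ private objects of utility 2 and $r-p-1$ private objects of utility 1.

Consider any feasible assignment. Suppose that an agent holds $a$ of its two ring objects and $b$ edge or spare objects that it values. By (1), its value is at most
$$W(p-1+a)+W(\min\{r,\ r-2+a+b\})\ \le\ W(p-1)+\mu a+W(r).$$
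Call the agent *faulty* if $a=1$ or $a+b<2$. For a faulty agent the displayed inequality has slack at least $\gamma$. Call a ring object *wasted* if neither agent who values it holds it. Since $\mu\ge\gamma$, summing over all agents gives
$$\mathrm{val}(A)\le V-\gamma\,(\#\text{faulty}+\#\text{wasted}),\qquad V:=6\nu\big(W(p-1)+\mu+W(r)\big).$$

Call a vertex *good* if it has no faulty agent and no wasted ring object. At a good vertex the ring objects are held in adjacent pairs, either all by the even agents or all by the odd agents. In the first case the odd agents hold all six edge objects at that vertex, so the vertices of this kind form an independent set $I$. In the second case the even agents hold at least six spare objects, which can happen at no more than $\nu-q$ vertices. Thus at least $q-|I|$ vertices are not good, and
$$\mathrm{val}(A)\le V-\gamma\,(q-|I|). \tag{4}$$

Conversely, suppose that $G$ has an independent set of size $q$. Use the first pattern at its vertices and the second pattern elsewhere, and give all agents their private objects. Every agent then holds $r\le k$ objects, and the value is $V$.

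Now run an algorithm with guarantee $1-\delta$ for every $q$, and keep the largest set $I$. For $q=\mathrm{ind}(G)\ge\nu/4$ we have $\mathrm{OPT}=V\le12\nu W(k)\le48qW(k)$. Then (4) gives
$$|I|\ge\big(1-48\,\delta\,W(k)/\gamma\big)\,\mathrm{ind}(G).$$
For small enough $\delta$, finding such a set is NP-hard. The tractable half of the final statement is the theorem of [10]. ∎

### 6.2 Approximate Solutions

Bhangale and Khot [4] proved that there is a constant $c_0>0$ with the following property. For every sufficiently large fixed $d$, independent set in graphs of maximum degree $d$ has no $(c_0d/\log^2d)$-approximation unless NP ⊆ BPP.

**Theorem 3.** *There are absolute constants $c>0$ and $\kappa_0$ such that, unless NP ⊆ BPP, no fixed vector $\alpha$ with $\kappa=\kappa(\alpha)\ge\kappa_0$ admits a $(c\kappa/\log^2\kappa)$-approximation. This holds even on balanced instances with utilities in $\{0,1\}$, and also when all lower capacities are zero.*

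*Proof.* Let $t$ attain the maximum in the definition of $\kappa$, so that $\kappa\le t$. Put $d=\lfloor\kappa\rfloor$ and $b=\lfloor t/d\rfloor\ge t/(2d)$.

Given a graph $G$ of maximum degree $d$, create one agent for each vertex. For each edge, create $b$ objects that have utility 1 for its two ends. Give each vertex $v$ a further $t-b\deg(v)$ private objects of utility 1. All other utilities are zero, so each agent values exactly $t$ objects. Agents have capacities $[0,k]$ and objects have capacities $[0,1]$; Observation 1 gives the balanced version. The agents of an independent set can all receive everything they value, so
$$\mathrm{OPT}\ge W(t)\,\mathrm{ind}(G).$$

Take any feasible $A$. For $1\le s\le t$, let $V_s$ be the set of agents who hold at least $s$ objects that they value. Then $\mathrm{val}(A)=\sum_{s\le t}\alpha_s|V_s|$.

Each object of an edge inside $V_s$ is missed by at least one end of that edge, and each agent of $V_s$ misses at most $t-s$ valued objects. So $V_s$ spans at most $(t-s)|V_s|/b$ edges, and the graph it induces has average degree at most $4d(t-s)/t$. By Turán's bound, the minimum degree greedy algorithm finds in it an independent set of size at least $|V_s|/(1+4d(t-s)/t)$.

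Let $I$ be the largest of these independent sets. By (2) and the choice of $t$,
$$\mathrm{val}(A)\le|I|\sum_{s=1}^t\alpha_s\Big(1+\frac{4d(t-s)}t\Big)\le|I|\,W(t)\Big(1+\frac{4d}\kappa\Big)\le5\,|I|\,W(t).$$
Thus a $\sigma$-approximation for our problem gives a $5\sigma$-approximation for independent set in graphs of maximum degree $d$. The theorem follows from [4]. ∎

### 6.3 Conflicts Together with Lower Capacities

Theorem 1 allows lower capacities in one part and conflicts in the other. We now give evidence that it cannot allow both without restriction.

The *expansion* of a vertex set in a regular graph is the fraction of the edge ends in the set whose edges leave it. The Small Set Expansion Hypothesis (SSEH) [12] states that for every $\eta\in(0,1/2)$ there is a $\delta>0$ for which it is NP-hard to distinguish the following cases, given a regular graph on $\nu$ vertices.

- *Yes:* some set of $\delta\nu$ vertices has expansion at most $\eta$.
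- *No:* every set of $\delta\nu$ vertices has expansion at least $1-\eta$.

Our proof counts routes in a random instance, in the spirit of Andrews and Zhang [2].

**Theorem 4.** *Allow arbitrary capacities and conflicts. If $\alpha_1>0$, there is a deterministic $(W(k)/\alpha_1)$-approximation. If $\alpha_1=0$ and $\alpha\ne0$, then, assuming SSEH and NP ⊄ BPP, there is no constant factor approximation, even with utilities in $\{0,1\}$.*

*Proof.* If $\alpha_1>0$, solve the problem exactly for the non-increasing vector $(\alpha_1,0,\dots,0)$. The ratio follows from (1), since $\alpha_1\le W(t)\le W(k)$ for $t\ge1$.

Otherwise let $p\ge2$ be the first index with $\alpha_p>0$. Given a graph as in SSEH, draw $T=\lceil2\nu/\delta\rceil$ edges $e_1,\dots,e_T$ uniformly and independently. Consider the following game. Place tokens on $\delta\nu$ distinct vertices and process the drawn edges in order. If exactly one end of the current edge has a token, that token may stay or cross the edge. If both ends have tokens, they stay and we score a point.

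**Encoding the game.** The drawn edges at a vertex cut its timeline into segments. Each segment is an object that must be assigned exactly once. One further *special* object must be assigned exactly $\delta\nu$ times. There are three kinds of agent.

- The *start agent* of a vertex accepts its first segment and the special object, and must receive exactly one object.
- The *end agent* of a vertex accepts only its last segment, and has capacity $[0,1]$.
- The *step agent* of $e_\tau$ accepts the two segments that end at time $\tau$, the two that begin then, and $p-2$ private objects that must each be assigned once. It must receive exactly $p$ objects.

A step agent has utility 1 for its private objects and its two ending segments. All other utilities are zero.

Each segment is acceptable to exactly two agents. Say that it carries a token if it goes to the later one. The start agents force exactly $\delta\nu$ initial tokens, and the capacity of a step agent says exactly that tokens are conserved at its step. So feasible assignments correspond to plays of the game. A step agent has value $W(p)=\alpha_p$ if both its ending segments carry tokens, and value zero otherwise. Hence $\mathrm{OPT}/\alpha_p$ is the best score.

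**The Yes case.** Leave the tokens on a set of expansion at most $\eta$. Each step scores independently with probability at least $\delta/2$. By a Chernoff bound, the score is at least $\delta T/4$ with probability at least $1-e^{-\nu/8}$.

**The No case.** Let $\Phi_\tau$ be the sum of $\eta^{-\text{score}}$ over all plays of the first $\tau$ steps. Then $\Phi_0\le2^\nu$. Fix the first $\tau$ edges and one such play. With probability at most $2\delta$, the next edge has exactly one occupied end, and the contribution of the play doubles. With probability at most $\delta\eta$, both ends are occupied, and the contribution is multiplied by $1/\eta$. Otherwise it is unchanged. Therefore
$$\mathbb E\,\Phi_T\le2^\nu(1+3\delta)^T\le2^\nu e^{3\delta T}.$$
Since $\delta T\ge2\nu$, Markov's inequality gives $\Phi_T\le e^{4\delta T}$ with probability at least $1-e^{-\nu}$. In that event every play scores at most $4\delta T/\ln(1/\eta)$.

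The bounds in the two cases differ by a factor $\ln(1/\eta)/16$, which exceeds any given constant for small $\eta$. A constant factor approximation, repeated to amplify its success probability, would therefore distinguish the cases in randomized polynomial time. ∎

## 7 Conclusions

Unless P = NP, the non-increasing vectors of Lian et al. are the only fixed vectors for which Σ-OWA assignments can be computed exactly in polynomial time. Other vectors can still be used with a guarantee that is easy to read from the weights. On complete instances with non-negative utilities, the best ratio for a fixed vector is at most $(2+\varepsilon)\kappa$, and for large $\kappa$ it is $\Omega(\kappa/\log^2\kappa)$ unless NP ⊆ BPP.

We have not closed the logarithmic gap between these bounds. The enumeration in Theorem 1(a) also gives a polynomial whose degree grows quickly with $k$. Steps 1–5 alone run in time polynomial in $k$, but incur the additive loss in (3). It remains open whether ratio $O(\kappa)$ is possible for arbitrary capacities when $k$ is part of the input.
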